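\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{mytheorem}{Theorem}
\newtheorem{mycorollary}{Corollary}
\newtheorem{myremark}{Remark}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}[theorem]{Algorithm}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}

\title{Element-Wise Sampling Gives Relative-Error\\
Low-Rank Approximations Without a Singular Value Gap}
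\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that independently sampled elements of an arbitrary real $m\times n$ matrix determine, in polynomial time, a rank-$k$ approximation whose Frobenius norm error is within a factor $1+\epsilon$ of the smallest possible, up to a term $2^{-b}$ for the working precision. If the sampling probabilities are based on row and column leverage scores, then
$O\big((m+n)k\,(\log(mnb)+1/\epsilon)+k^2/\epsilon^4\big)$
elements suffice. There are no assumptions on singular value gaps, on the condition number, or on the subdominant part of the matrix. The leading term is optimal. For uniform sampling it follows that an incoherent low-rank matrix can be completed under arbitrary fixed noise, with a constant amplification of the noise, from the same order of elements that is necessary without noise. The results rest on a gap-free perturbation bound for a convex substitute of the truncated singular value decomposition.
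\end{abstract}

\noindent\textbf{AMS subject classifications.} 15A18, 15A83, 65F55, 68W20, 90C22.

\section{Introduction}
A basic problem in randomized linear algebra is to approximate a matrix $A\in\R^{m\times n}$ by a matrix $X$ of rank $k$ after seeing only a small part of $A$. The ideal guarantee is a relative error bound
\begin{equation}\label{e_rel}
\|A-X\|_F\ \le\ (1+\epsilon)\,\|A-A_k\|_F,
\end{equation}
where $A_k$ is a best rank-$k$ approximation. Sampling entire rows and columns by leverage scores achieves (\ref{e_rel}) \cite{DMM08}. We are concerned with sampling individual elements.

Drineas and Ipsen \cite{DI18} showed that low-rank approximation errors are insensitive to additive perturbations, whether or not there is a singular value gap. They suggested combining their bounds with those for element-wise sampling \cite{AM07,DZ11}. However, the perturbation caused by sampling is proportional to $\|A\|_F$, so this combination gives an additive error instead of (\ref{e_rel}). Bhojanapalli, Jain and Sanghavi \cite{BJS15} obtain the two-norm error $\|A-A_k\|_2+\epsilon\|A-A_k\|_F$, from about $(m+n)k^3\kappa^2/\epsilon^2$ elements, where $\kappa=\sigma_1(A)/\sigma_k(A)$.

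Matrix completion poses the same problem for uniform samples from $A=M+N$, where $M$ has rank $k$ and is incoherent. The case $N=0$ is well understood, for uniform and for leverage score sampling \cite{CT10,Gross11,CBSW15}; see \cite{Har26,Opt26} for recent work on optimal sample sizes. For $N\ne0$ and $m=n$, the guarantee for nuclear norm minimization amplifies $\|N\|_F$ by about $\sqrt n$ \cite{CP10}. Other bounds contain an additive term proportional to the largest element of $M$ \cite{KLT11,NW12}, or need a sample size that depends on $\kappa$ \cite{KMO10,CCFMY20} or on a gap \cite{HW14}. The closest result known to us is the fast algorithm of Kelner et al.\ \cite{KLLST23}, which uses about $nk^{2+o(1)}$ elements and amplifies $\|N\|_F$ by about $k^{1.5}$.

Our purpose is to show that none of these losses is necessary. Element-wise sampling achieves (\ref{e_rel}) in polynomial time, with a sample size that does not depend on the singular values and whose leading term is optimal.

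\paragraph{Overview}
We introduce leverage scores (Section~\ref{s_lev}), element-wise sampling (Section~\ref{s_samp}) and a convex substitute for the truncated SVD (Section~\ref{s_conv}), and then state the main results (Section~\ref{s_high}). The proofs cover perturbation bounds (Section~\ref{s_pert}, Appendix~\ref{s_app}), the sampling algorithm (Section~\ref{s_alg}), the optimal dependence on $\epsilon$ (Section~\ref{s_second}), and lower bounds (Section~\ref{s_lower}).

\subsection{Singular Value Decomposition (SVD) and Leverage Scores}\label{s_lev}
Let $1\le k\le\min\{m,n\}$. We write $A_k=U_k\Sigma_kV_k^T$ for the truncation of some SVD of $A$ to its $k$ dominant singular values. It need not be unique. The inner product is $\ip{X}{Y}\equiv\tr(X^TY)$, the columns of the identity are $e_i$, the largest magnitude of an element of $X$ is $\|X\|_{\max}$, and $P^\perp\equiv I-P$ for an orthogonal projector $P$.

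Throughout, $\alpha_1,\dots,\alpha_m$ and $\beta_1,\dots,\beta_n$ are given positive numbers, called \emph{scores}.

\begin{definition}
A matrix $M\in\R^{m\times n}$ is \emph{admissible} if $\rank(M)\le k$, and if the orthogonal projectors $P_U$ and $P_V$ onto its column and row spaces satisfy
$$(P_U)_{ii}\le\alpha_i,\quad 1\le i\le m,\qquad\qquad (P_V)_{jj}\le\beta_j,\quad 1\le j\le n.$$
\end{definition}

The diagonal elements of $P_U$ and $P_V$ are the \emph{leverage scores} of $M$. For $\alpha_i=\mu k/m$ and $\beta_j=\mu k/n$, admissible matrices are called \emph{$\mu$-incoherent}.

\subsection{Element-Wise Sampling}\label{s_samp}
A \emph{sample with rates} $p_{ij}>0$ is a random set $\Omega$ that contains each index $(i,j)$ independently with probability $p_{ij}$. An algorithm knows $k$, the scores and the rates, and it sees $A_{ij}$ only for $(i,j)\in\Omega$. The matrix $A$ is fixed before $\Omega$ is drawn. The matrix $R_\Omega(E)$ has elements $E_{ij}/p_{ij}$ on $\Omega$ and zeros elsewhere.

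If $p_{ij}\ge\min\{1,\sum_t p^{(t)}_{ij}\}$, then $\Omega$ can be \emph{split} into independent samples $\Omega_t\subset\Omega$ with rates $p^{(t)}_{ij}$. To do so, thin $\Omega$ to the rates $1-\prod_t(1-p_{ij}^{(t)})$ of their union. Then draw the memberships of each remaining index from their joint distribution, conditioned on at least one membership.

\subsection{A Convex Substitute for the Truncated SVD}\label{s_conv}
Relax the projectors of admissible matrices to the convex sets
\begin{align*}
\cP&\equiv\{\Pi\in\R^{m\times m}:\ 0\preceq\Pi\preceq I,\ \tr\Pi\le k,\ \Pi_{ii}\le\alpha_i\},\\
\cQ&\equiv\{Q\in\R^{n\times n}:\ 0\preceq Q\preceq I,\ \tr Q\le k,\ Q_{jj}\le\beta_j\},
\end{align*}
and define
$$\|X\|_\alpha\equiv\min\{\|C\|_F:\ X=\Pi^{1/2}C,\ \Pi\in\cP\},\qquad
\|X\|_\beta\equiv\min\{\|C\|_F:\ X=CQ^{1/2},\ Q\in\cQ\}.$$
A Schur complement shows that
\begin{equation}\label{e_sdp}
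\|X\|_\alpha^2=\min\Big\{\tr S:\ \begin{pmatrix}\Pi&X\\X^T&S\end{pmatrix}\succeq0,\ \Pi\in\cP\Big\},
\end{equation}
and similarly for $\|X\|_\beta^2$. Hence both are norms. Their duals are
$$\|W\|_\alpha^*=\max_{\Pi\in\cP}\|\Pi^{1/2}W\|_F,\qquad \|W\|_\beta^*=\max_{Q\in\cQ}\|WQ^{1/2}\|_F.$$
Set $\|X\|_{\alpha\beta}\equiv\max\{\|X\|_\alpha,\|X\|_\beta\}$.

\begin{definition}
The \emph{convex truncation} $\cT(Y)$ of $Y\in\R^{m\times n}$ is a minimizer of
$$\|X\|_{\alpha\beta}^2-2\ip{Y}{X},$$
say the one with least Frobenius norm. The \emph{error} of $X$ as an approximation of $A$ is
$$\err(X)\equiv\big(\|A\|_F^2-2\ip{A}{X}+\|X\|_{\alpha\beta}^2\big)^{1/2}.$$
\end{definition}

By (\ref{e_sdp}), a convex truncation is the solution of a semidefinite program. Without the diagonal constraints, $Y_k$ is a minimizer, and (\ref{e_sdp}) is a known relaxation of the rank constraint \cite{MPS14,GRG18,BCP23}. Our results come from imposing diagonal constraints on both sides.

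Although $\cT(Y)$ can have high rank, it can be rounded to rank $k$ at no cost in $\err$.

\begin{lemma}\label{l_round}
Let $X\in\R^{m\times n}$ and $h(X)\equiv\|X\|_{\alpha\beta}^2-\|X\|_F^2$.
\begin{enumerate}
\item $\err(X)^2=\|A-X\|_F^2+h(X)$, where $h(X)\ge0$, and $h(X)=0$ if $X$ is admissible.
\item From $X$ one can compute a random matrix $\tilde X$, the {\rm rounding} of $X$, with $\rank(\tilde X)\le k$ and $\E\|A-\tilde X\|_F^2\le\err(X)^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first item follows from $\|\Pi^{1/2}C\|_F\le\|C\|_F$, and from $X=P_UX=XP_V$ for admissible $X$.

For the second item, let $\Pi$ attain the minimum in (\ref{e_sdp}). Place side by side half-open intervals whose lengths are the eigenvalues of $\Pi$, and select those that meet $u+\mathbb{Z}$, where $u$ is uniform on $[0,1)$. The projector $P$ onto the selected eigenvectors has $\rank(P)\le k$ and $\E P=\Pi$. Hence $\tilde X\equiv P\Pi^\dagger X$ satisfies $\E\tilde X=X$ and $\E\|\tilde X\|_F^2=\tr(X^T\Pi^\dagger X)=\|X\|_\alpha^2$.
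\end{proof}

\subsection{Highlights of the Main Results}\label{s_high}
We state a perturbation bound for the convex truncation (Section~\ref{s_h1}), relative error bounds for element-wise sampling (Section~\ref{s_h2}), and matching lower bounds (Section~\ref{s_h3}). The letter $c$ denotes a sufficiently large absolute constant.

\subsubsection{Additive perturbations with independent elements}\label{s_h1}
The error of the convex truncation responds to a perturbation only through a very weak norm.

\begin{mytheorem}[Additive perturbations]\label{t_1}
Let $A,W\in\R^{m\times n}$, and let $M$ be admissible. There is a norm $\Phi$, determined by $k$, the scores, and the column and row spaces of $M$, such that
$$\err\big(\cT(A+W)\big)\ \le\ \|A-M\|_F+2\,\Phi(W).$$
If the elements of $W$ are independent, with mean zero and variances $v_{ij}$, then
$$\E\,\Phi(W)\ \le\ 7\,\Big(\sum_{i,j}(\alpha_i+\beta_j)\,v_{ij}\Big)^{1/2}.$$
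\end{mytheorem}

\begin{proof}
See Theorems~\ref{t_det} and~\ref{t_rand} in Section~\ref{s_pert}.
\end{proof}

The first inequality has the same form as the two-norm bound $\sigma_{k+1}(A)+2\|W\|_2$ in \cite[Corollary~2]{DI18}. The second one contains no logarithms and no higher moments. If the scores are the leverage scores of $M$, then the sum equals $\E\|P_UW\|_F^2+\E\|WP_V\|_F^2$. Thus only the part of $W$ that touches the column or row space of $M$ matters.

The truncated SVD admits no such bound. Let $A=M$ be the $n\times n$ matrix with all elements $1/n$, let $k=1$ and $\alpha_i=\beta_j=1/n$, and let $W$ have a single non-zero element $\pm n^{1/4}$. The truncated SVD of $A+W$ has error of order $n^{1/4}$, while Theorem~\ref{t_1} gives $O(n^{-1/4})$.

\subsubsection{Relative errors from sampled elements}\label{s_h2}
Let $0<\epsilon\le1$, let $b\ge1$ be an integer, and let $A$ be scaled so that $\|A\|_{\max}\le1$. The scaling serves only to fix the unit for the working precision $2^{-b}$.

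The first bound compares the computed matrix to any admissible matrix.

\begin{mytheorem}[Arbitrary admissible matrices]\label{t_2}
Let $M$ be admissible, and let
$$p_{ij}\ \ge\ \min\big\{1,\ c\,\big(\log(2mnb)+\epsilon^{-2}\big)\,(\alpha_i+\beta_j)\big\}.$$
With probability at least $9/10$, Algorithm~\ref{a_main} computes a matrix $X$ with
$$\|A-X\|_F\ \le\ \err(X)\ \le\ (1+\epsilon)\,\|A-M\|_F+2^{-b}.$$
\end{mytheorem}

\begin{proof}
See Section~\ref{s_full}.
\end{proof}

By Lemma~\ref{l_round}, the rounding of such an $X$ has rank at most $k$ and satisfies the same bound in root mean square. Uniform scores give the following result for matrix completion.

\begin{mycorollary}[Matrix completion with arbitrary noise]\label{c_1}
Let $A=M+N$, where $M$ is $\mu$-incoherent and $N$ is any fixed matrix. From a uniform sample of expected size $O(\mu k(m+n)\log(2mnb))$ one can compute a matrix $X_k$ of rank at most $k$ such that, with probability at least $9/10$,
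$$\|X_k-M\|_F\ \le\ 5\,\|N\|_F+2^{1-b}.$$
\end{mycorollary}

\begin{proof}
Apply Theorem~\ref{t_2} with $\epsilon=1/2$, truncate the SVD of $X$, and use $\|X_k-M\|_F\le2\|X-M\|_F$.
\end{proof}

Compared to \cite{KLLST23}, Corollary~\ref{c_1} reduces the amplification from $k^{1.5}$ to a constant, and the sample size from quadratic to linear in $k$. The noise can be concentrated in a few rows, columns or elements.

When the comparison is with $A_k$, the term $\epsilon^{-2}$ improves to $\epsilon^{-1}$.

\begin{mytheorem}[Best rank-$k$ approximations]\label{t_3}
Let some $A_k$ be admissible, and let
$$p_{ij}\ \ge\ \min\big\{1,\ c\,\big(\log(2mnb)+\epsilon^{-1}\big)\,(\alpha_i+\beta_j)+c\,\epsilon^{-4}\alpha_i\beta_j\big\}.$$
With probability at least $9/10$, Algorithm~\ref{a_main} computes a matrix $\tilde X$ with $\rank(\tilde X)\le k$ and
$$\|A-\tilde X\|_F\ \le\ (1+\epsilon)\,\|A-A_k\|_F+2^{-b}.$$
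\end{mytheorem}

\begin{proof}
See Section~\ref{s_second}, and in particular Theorem~\ref{t_fast}.
\end{proof}

Theorem~\ref{t_3} applies to every matrix. Let $\alpha_i$ and $\beta_j$ be the leverage scores of $A_k$, increased by $k/m$ and $k/n$. Then the expected sample size is
\begin{equation}\label{e_size}
O\big((m+n)\,k\,(\log(2mnb)+1/\epsilon)+k^2/\epsilon^4\big).
\end{equation}
As in the noiseless result \cite{CBSW15}, upper bounds on the leverage scores must be supplied. If $Z$ is an orthonormal basis for the column space of $\tilde X$, then the bound also holds for $\|(I-ZZ^T)A\|_F$.

\begin{myremark}[Working precision]\rm
Any $b$ that is polynomial in $mn$ changes (\ref{e_size}) by only a constant factor. This is enough to remove the term $2^{-b}$ when the elements of $A$ are multiples of $2^{-b_0}$, with $b_0$ and $\log(1/\epsilon)$ polynomial in $mn$. If $\rank(A)>k$, a non-zero minor of order $k+1$ shows that $\sigma_{k+1}(A)\ge2^{-b_0(k+1)}(mn)^{-k/2}$, so we can arrange $2^{-b}\le\epsilon\|A-A_k\|_F$. If $\rank(A)\le k$, then replacing the elements of $\tilde X$ by the nearest multiples of $2^{-b_0}$ recovers $A$.
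\end{myremark}

\subsubsection{Lower bounds on the sample size}\label{s_h3}
Both parts of the leading term in (\ref{e_size}) are necessary, regardless of computation time.

\begin{mytheorem}[Lower bounds]\label{t_4}
Let $\epsilon\le1/c$, and let $n\ge c\,k\,\epsilon^{-2}\log(2n)$ be a multiple of $k$. Suppose that for every $A\in\{\pm1\}^{n\times n}$ with a $144$-incoherent $A_k$, an algorithm returns, with probability at least $9/10$, a matrix $X$ with $\rank(X)\le k$ and $\|A-X\|_F\le(1+\epsilon)\|A-A_k\|_F+1$.
\begin{enumerate}
\item The algorithm reads $\Omega(nk/\epsilon)$ elements, even if it chooses them adaptively.
\item If it reads a uniform sample with rate $p$, then $n^2p\ge\frac14\,nk\log n$.
\end{enumerate}
\end{mytheorem}

\begin{proof}
See Section~\ref{s_lower}.
\end{proof}

\begin{myremark}[Tightness of Theorems~\ref{t_2} and~\ref{t_3}]\rm\
\begin{itemize}
\item For uniform samples from the matrices in Theorem~\ref{t_4} with $n\ge k/\epsilon^3$, the necessary and sufficient sample size is $\Theta(nk(\log n+1/\epsilon))$.
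\item We do not claim optimality for the term $k^2/\epsilon^4$ in (\ref{e_size}), or for $\epsilon^{-2}$ in Theorem~\ref{t_2}.
\item Algorithm~\ref{a_main} solves $O(b\log(2mnb))$ semidefinite programs. It runs in polynomial time (Remark~\ref{r_time}), but is much slower than the algorithm in \cite{KLLST23}.
\end{itemize}
\end{myremark}

\section{Well-conditioning of the convex truncation}\label{s_pert}
We bound the effect of an arbitrary perturbation in terms of a norm $\Phi$ (Section~\ref{s_det}), and then estimate $\Phi$ for perturbations with independent elements (Section~\ref{s_rand}).

Fix an admissible $M$ with projectors $P_U$ and $P_V$, abbreviate $\nu\equiv\|A-M\|_F=\err(M)$, and define
$$\Phi(W)\equiv\min_{W=W'+W''}\big\{\|W'\|_\alpha^*+\|W'P_V\|_F+\|W''\|_\beta^*+\|P_UW''\|_F\big\}.$$
The splitting allows large rows of $W$ to be placed in $W'$, where they are damped by $\alpha_i$, and large columns in $W''$, where they are damped by $\beta_j$.

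\subsection{Approximation errors, and arbitrary perturbations}\label{s_det}
We show that a matrix with small error cannot be strongly correlated with $W$, no matter how large the singular values of $M$ are.

\begin{theorem}\label{t_det}
For all $X,W\in\R^{m\times n}$,
\begin{equation}\label{e_corr}
\ip{W}{X-M}\ \le\ \Phi(W)\,\big(\err(X)+\nu\big).
\end{equation}
Consequently $\err(\cT(A+W))\le\nu+2\Phi(W)$.
\end{theorem}

\begin{proof}
Set $r\equiv(\|X-M\|_F^2+h(X))^{1/2}$. Lemma~\ref{l_round} and the triangle inequality give $r\le\err(X)+\nu$.

Write $X=\Pi^{1/2}C$ with $\|C\|_F=\|X\|_\alpha$. From $\|CP_V\|_F\ge\|XP_V\|_F$ and $MP_V^\perp=0$ follows
$$\|XP_V^\perp\|_\alpha^2\le\|C\|_F^2-\|CP_V\|_F^2\le\|X\|_{\alpha\beta}^2-\|XP_V\|_F^2
=h(X)+\|(X-M)P_V^\perp\|_F^2\le r^2.$$
Hence, for any $W'$,
\begin{equation}\label{e_split}
\ip{W'}{X-M}=\ip{W'P_V}{X-M}+\ip{W'}{XP_V^\perp}\le\big(\|W'P_V\|_F+\|W'\|_\alpha^*\big)\,r.
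\end{equation}
Adding the transposed inequality for $W''$ proves (\ref{e_corr}).

The matrix $X=\cT(A+W)$ minimizes $\err(X)^2-2\ip{W}{X}$. Comparison with $M$ gives
\begin{equation}\label{e_opt}
\err(X)^2-\nu^2\ \le\ 2\,\ip{W}{X-M}.
\end{equation}
Insert (\ref{e_corr}) and divide by $\err(X)+\nu$. If this sum is zero there is nothing to prove.
\end{proof}

\subsection{Perturbations with independent elements}\label{s_rand}
Let the elements of $W$ be independent, with mean zero and variances $v_{ij}$. Define
$$\rho_i^2\equiv\sum_jv_{ij},\qquad\gamma_j^2\equiv\sum_iv_{ij},\qquad
s_\alpha^2\equiv\sum_i\alpha_i\rho_i^2,\qquad s_\beta^2\equiv\sum_j\beta_j\gamma_j^2.$$
Split $W=W'+W''$, where $W'$ contains the elements with $\rho_i\ge\gamma_j$ and $W''$ contains the others. For fixed matrices $B_1$ and $B_2$, independence implies
\begin{equation}\label{e_mom}
\E\|B_1^TW'B_2\|_F^2\ \le\ \sum_{i,j}v_{ij}\,\|e_i^TB_1\|_2^2\,\|e_j^TB_2\|_2^2.
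\end{equation}
The first step below is the little Grothendieck inequality. Grothendieck inequalities were used to control sparse random matrices in \cite{SS05,GV16}.

\begin{theorem}\label{t_rand}
With the above splitting,
$$\E\|W'\|_\alpha^*\le3\sqrt{\pi/2}\;s_\alpha,\qquad\E\|W'P_V\|_F\le s_\beta,$$
and the transposed bounds hold for $W''$. Consequently $\E\,\Phi(W)\le7\,(s_\alpha^2+s_\beta^2)^{1/2}$.
\end{theorem}

\begin{proof}
The second bound follows from (\ref{e_mom}). For the first, let $w_i^T$ be the rows of $W'$, and set
$f(y)\equiv\sum_i\sqrt{\alpha_i}\,|w_i^Ty|$.

\smallskip\noindent\emph{1. Reduction to vectors.}
Let $\Pi\in\cP$ and $\|C\|_F\le1$, and let $g$ be a standard Gaussian vector. Since $\|\Pi^{1/2}e_i\|_2^2\le\alpha_i$ and $\E_g\|C^Tg\|_2\le1$,
$$\ip{W'}{\Pi^{1/2}C}\le\sum_i\sqrt{\alpha_i}\,\|Cw_i\|_2=\sqrt{\pi/2}\;\E_gf(C^Tg)\le\sqrt{\pi/2}\,\max_{\|y\|_2\le1}f(y).$$
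Thus the right side is an upper bound for $\|W'\|_\alpha^*$.

\smallskip\noindent\emph{2. Mean of $f$.}
Let $\|y\|_2\le1$, and omit rows and columns with zero variance. The Cauchy--Schwarz inequality gives
$$\E f(y)\le\sum_i\sqrt{\alpha_i}\,\rho_i\Big(\sum_{j:\,\gamma_j\le\rho_i}\frac{v_{ij}\,y_j^2}{\rho_i^2}\Big)^{1/2}
\le s_\alpha\Big(\sum_jy_j^2\sum_i\frac{v_{ij}}{\gamma_j^2}\Big)^{1/2}\le s_\alpha.$$

\smallskip\noindent\emph{3. Deviation of $f$.}
Lemma~\ref{l_con} with $L_i=\sqrt{\alpha_i}$ gives $\E\max_{\|y\|_2\le1}\big(f(y)-\E f(y)\big)\le2s_\alpha$.

\smallskip
The three steps prove the first bound. Finally, $\E\,\Phi(W)\le(3\sqrt{\pi/2}+1)(s_\alpha+s_\beta)$, and $\sqrt2\,(3\sqrt{\pi/2}+1)<7$.
\end{proof}

\section{Relative errors from element-wise sampling}\label{s_alg}
We reduce the error geometrically with fresh samples (Section~\ref{s_fresh}), show that logarithmically many samples can be recycled (Section~\ref{s_recycle}), and assemble the algorithm (Section~\ref{s_full}). As before, $M$ is admissible and $\nu=\|A-M\|_F$. The algorithm knows neither $M$ nor $\nu$.

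\subsection{Refinement with fresh samples}\label{s_fresh}
As in the golfing scheme \cite{Gross11}, we sample a residual. A \emph{step} from $X_0$ with the sample $\Omega$ produces
$$\cT\big(X_0+R_\Omega(A-X_0)\big)=\cT(A+W),\qquad W\equiv R_\Omega(A-X_0)-(A-X_0).$$
For fixed $X_0$, the elements of $W$ are independent, with mean zero and variances $v_{ij}=(1/p_{ij}-1)(A-X_0)_{ij}^2$. For any positive weights $d_{ij}$ and any $K>0$,
\begin{equation}\label{e_var}
p_{ij}=\min\{1,Kd_{ij}\}\quad\text{implies}\quad\sum_{i,j}d_{ij}\,v_{ij}\le\|A-X_0\|_F^2/K.
\end{equation}
We call a sample \emph{basic} if its rates are $\min\{1,784(\alpha_i+\beta_j)\}$.

\begin{lemma}\label{l_fresh}
Let $\cF(X_0)$ be the result of $T$ successive steps from a fixed matrix $X_0$, with $T$ independent basic samples. Then
$$\E\|A-\cF(X_0)\|_F\ \le\ 2\nu+2^{-T}\|A-X_0\|_F.$$
\end{lemma}

\begin{proof}
By Theorem~\ref{t_1} and (\ref{e_var}) with $K=28^2$, one step from $X_0$ has expected error at most $\nu+\frac12\|A-X_0\|_F$. Condition on the earlier samples and iterate.
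\end{proof}

\subsection{Refinement with recycled samples}\label{s_recycle}
Lemma~\ref{l_fresh} needs $\log(\|A\|_F/\nu)$ samples to reach an error of order $\nu$. To avoid this, we use the same map $\cF$ repeatedly, and each time keep only one binary digit of every element. As long as these digits are correct they are digits of $A$, and hence independent of the samples. The idea of recycling randomness by shifting and truncating is due to Saks and Zhou \cite{SZ99}.

Set
$$\delta\equiv1/40,\qquad\theta\equiv\frac{\delta}{4mnb},\qquad T\equiv\big\lceil\log_2\big(4\sqrt{mn}/\theta^2\big)\big\rceil.$$
Draw $z$ uniformly from $[-1,1]$, let all elements of $C_0$ equal $z$, and define
\begin{equation}\label{e_digit}
C_{\ell+1}\equiv C_\ell+2^{-\ell}\sign\big(\cF(C_\ell)-C_\ell\big),\qquad0\le\ell<b.
\end{equation}
The sign is taken element-wise, with $\sign(0)=1$. Every evaluation of $\cF$ uses the same $T$ samples.

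\begin{lemma}\label{l_digit}
If $\|A\|_{\max}\le1$, then with probability at least $1-\delta$,
$$\|A-C_b\|_F\ \le\ 4\sqrt{mn}\,\big(\nu/\theta^2+2^{-b}\big).$$
\end{lemma}

\begin{proof}
Define the exact sequence $G_0\equiv C_0$ and $G_{\ell+1}\equiv G_\ell+2^{-\ell}\sign(A-G_\ell)$. It depends on $z$ but not on the samples. By induction, $\|A-G_\ell\|_{\max}\le2^{1-\ell}$, and the elements of $G_\ell$ lie in $z+2^{1-\ell}\mathbb{Z}$.

Let $\ell_*$ be the smallest $\ell\in\{0,\dots,b\}$ with $2^{-\ell}<\nu/\theta^2$, or $\ell_*=b$ if there is none. For $\ell<\ell_*$ consider the inequalities
\begin{equation}\label{e_margin}
\|A-\cF(G_\ell)\|_F\ \le\ \theta\,2^{-\ell}\ <\ \min_{i,j}|(A-G_\ell)_{ij}|.
\end{equation}
Since $z$ is uniform modulo $2^{1-\ell}$, the right inequality fails with probability at most $mn\theta$. Given $z$, Lemma~\ref{l_fresh} and Markov's inequality show that the left one fails with probability at most
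$$\frac{2\nu+2^{-T}\sqrt{mn}\;2^{1-\ell}}{\theta\,2^{-\ell}}\ \le\ 3\theta.$$
Hence (\ref{e_margin}) holds for all $\ell<\ell_*$, except with probability $b\theta(mn+3)\le\delta$.

On this event $\sign(\cF(G_\ell)-G_\ell)=\sign(A-G_\ell)$ for $\ell<\ell_*$, so that $C_{\ell_*}=G_{\ell_*}$. The remaining updates move each element by at most $2^{1-\ell_*}$ in total, whatever their signs. Therefore $\|A-C_b\|_{\max}\le4\cdot2^{-\ell_*}\le4(\nu/\theta^2+2^{-b})$.
\end{proof}

\subsection{The complete algorithm}\label{s_full}
Theorems~\ref{t_2} and~\ref{t_3} differ only in the rates of the last sample $\Omega_*$, which are specified in their proofs.

\begin{algo}\label{a_main}
Split $\Omega$ into $2T$ basic samples and a sample $\Omega_*$, all independent.
\begin{enumerate}
\item Compute $C_b$ from (\ref{e_digit}) with the first $T$ basic samples.
\item Compute $X_0$ by $T$ steps from $C_b$ with the other $T$ basic samples.
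\item Compute $X$ by one step from $X_0$ with $\Omega_*$. Return $X$ and its rounding $\tilde X$.
\end{enumerate}
\end{algo}

Conditioned on the event in Lemma~\ref{l_digit}, Lemma~\ref{l_fresh} and the choice of $T$ imply
\begin{equation}\label{e_warm}
\E\|A-X_0\|_F\ \le\ 3\nu+2^{-b}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{t_2}]
Give $\Omega_*$ the rates $\min\{1,K(\alpha_i+\beta_j)\}$ with $K=(42/(\delta\epsilon))^2$. The splitting is possible because $T=O(\log(2mnb))$. Condition on the event in Lemma~\ref{l_digit}. By Theorem~\ref{t_rand}, (\ref{e_var}) and (\ref{e_warm}), the perturbation in the last step satisfies
$$\E\,[2\Phi(W)]\ \le\ 14\,(3\nu+2^{-b})/\sqrt K\ \le\ \delta\epsilon\,(\nu+2^{-b}).$$
Apply Markov's inequality and Theorem~\ref{t_det}. The total failure probability is at most $2\delta$.
\end{proof}

\begin{myremark}[Inexact convex truncations]\label{r_time}\rm
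Suppose a deterministic solver returns a feasible point whose objective is within $\zeta^2$ of the minimum. Then (\ref{e_opt}) gains the term $\zeta^2$, and the error bound in Theorem~\ref{t_det} gains the term $\zeta$. The bounds in this section hold with $\nu+\zeta$ in place of $\nu$, and the failure probability in Theorem~\ref{t_fast} below at most doubles if $\zeta^2\le t^2/2$. After adjusting constants, $\zeta=\epsilon2^{-b}/c$ suffices. The programs are strictly feasible and their solutions satisfy $\|X\|_{\alpha\beta}\le2\|Y\|_F$. Thus, for rational data, the ellipsoid method \cite{GLS88} reaches this accuracy in time polynomial in the input length, $b$ and $\log(1/\epsilon)$.
\end{myremark}

\section{Approximation errors of second order in the perturbation}\label{s_second}
The excess error in Theorem~\ref{t_1} is of first order in the perturbation. With a large gap one expects second order, because near-optimal matrices are close to $A_k$. Without a gap they need not be close to $A_k$, but we show that they are still close to a fixed set on which a random perturbation has little effect. After the assumptions (Section~\ref{s_ass}), we describe near-optimal matrices (Section~\ref{s_near}) and bound their correlation with the perturbation (Section~\ref{s_fast}).

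\subsection{Assumptions}\label{s_ass}
Let $M=A_k$ be admissible, and set $N\equiv A-M$ and $\nu=\|N\|_F$. Fix $0<\epsilon\le1$ and a positive number $\omega\ge\nu$. The near-optimal matrices form the set
$$\cN\equiv\{X:\ \err(X)^2\le\nu^2+t^2\},\qquad t\equiv\sqrt\epsilon\,\omega.$$
If $\nu>0$, set $\sigma\equiv\sigma_{k+1}(A)=\|N\|_2$, and clip the dominant singular values at $\sigma$,
$$M_0\equiv\sigma U_kV_k^T,\qquad A_0\equiv M_0+N,\qquad\|A_0\|_2=\sigma.$$
The matrices
$$\Gamma_U\equiv\sigma^2P_U^\perp-NN^T=\sigma^2I-A_0A_0^T,\qquad\Gamma_V\equiv\sigma^2P_V^\perp-N^TN$$
have all eigenvalues in $[0,\sigma^2]$.

\subsection{Structure of near-optimal matrices}\label{s_near}
We show that a near-optimal matrix is almost a relaxed projection of $A$, from the left as well as from the right.

\begin{lemma}\label{l_near}
With the assumptions in Section~\ref{s_ass}, let $\nu>0$ and $X\in\cN$. Then
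$$X=\Pi A+\Pi^{1/2}C=AQ+C'Q^{1/2}$$
for some $\Pi\in\cP$ and $Q\in\cQ$, where the following bounds hold, as do their transposed versions for $Q$ and $C'$.
\begin{enumerate}
\item[(a)] $\|C\|_F\le t$ and $\|\Gamma_U\Pi^{1/2}\|_F\le\sigma t$.
\item[(b)] $\|X-M-(\Pi-P_U)A_0\|_F\le2t$.
\item[(c)] $\sigma^2\tr(\Pi P_U^\perp)\le2\omega^2$ and $\sigma\|\Pi-P_U\|_F\le2\omega$.
\item[(d)] $\|\Pi^{1/2}ND\|_F\le2\sigma\big(\sum_j\beta_jD_{jj}^2\big)^{1/2}+2t\,\|D\|_2$ for every diagonal $D\in\R^{n\times n}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $X=\Pi^{1/2}C_0$ with $\|C_0\|_F=\|X\|_\alpha$, and set $C\equiv C_0-\Pi^{1/2}A$. Expanding $\|C\|_F^2$ gives
$\|C\|_F^2+\tr\big((P_U-\Pi)AA^T\big)\le\err(X)^2-\nu^2\le t^2$. Since $AA^T=MM^T+NN^T$, this is the same as
\begin{equation}\label{e_four}
\|C\|_F^2+\tr\big((I-\Pi)(MM^T-\sigma^2P_U)\big)+\tr(\Pi\Gamma_U)+\sigma^2(k-\tr\Pi)\ \le\ t^2.
\end{equation}
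All four summands are non-negative. The matrices $Q$ and $C'$ are defined in the same way.

\smallskip\noindent\emph{(a)} Use (\ref{e_four}) and $\Gamma_U^2\preceq\sigma^2\Gamma_U$.

\smallskip\noindent\emph{(b)} The matrix inside the norm equals $\Pi^{1/2}C-(I-\Pi)(M-M_0)$. Both terms have norm at most $t$, by (\ref{e_four}) and
$(M-M_0)(M-M_0)^T\preceq MM^T-\sigma^2P_U$.

\smallskip\noindent\emph{(c)} Combine (\ref{e_four}) and $t,\nu\le\omega$ with
$$\sigma^2\tr(\Pi P_U^\perp)\le\tr(\Pi\Gamma_U)+\nu^2,\qquad\|\Pi-P_U\|_F^2\le(k-\tr\Pi)+2\tr(\Pi P_U^\perp).$$

\smallskip\noindent\emph{(d)} Assume $\|D\|_2=1$, and abbreviate
$$a\equiv\|\Pi^{1/2}ND\|_F,\qquad d\equiv\sigma\Big(\sum_j\beta_jD_{jj}^2\Big)^{1/2},\qquad Z\equiv DP_V^\perp Q^{1/2}.$$
From $\|e_j^TP_V^\perp Q^{1/2}\|_2\le\|e_j^TQ^{1/2}\|_2+\|e_j^TP_V\|_2\le2\sqrt{\beta_j}$ follows $\sigma\|Z\|_F\le2d$.
We evaluate $\ip{XP_V^\perp}{ND^2}$ with both expressions for $X$. The first expression and $AP_V^\perp=N$ give
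$$\ip{XP_V^\perp}{ND^2}=a^2+\ip{CP_V^\perp}{\Pi^{1/2}ND^2}\ \ge\ a^2-ta.$$
The second expression, $A^TN=\sigma^2P_V^\perp-\Gamma_V$, and the transposed version of (a) give
$$\ip{XP_V^\perp}{ND^2}=\sigma^2\|Z\|_F^2-\ip{Z}{D\Gamma_VQ^{1/2}}+\ip{C'}{NDZ}\ \le\ 4d^2+4dt.$$
Thus $a^2-ta\le4d^2+4dt$, which implies $a\le2d+2t$.
\end{proof}

\subsection{Near-optimal matrices, and perturbations with independent elements}\label{s_fast}
Inequality (\ref{e_corr}) bounds the supremum below by a multiple of $\sqrt\epsilon\,\omega s$ in expectation. We gain another factor $\sqrt\epsilon$.

\begin{theorem}\label{t_fast}
With the assumptions in Section~\ref{s_ass}, let the elements of $W$ be independent, with mean zero and variances $v_{ij}$, and set
$$s^2\equiv\sum_{i,j}v_{ij}\Big(\frac{\alpha_i+\beta_j}{\epsilon}+\frac{\alpha_i\beta_j}{\epsilon^4}\Big).$$
Then $\E\sup_{X\in\cN}\ip{W}{X-M}\le116\,\epsilon\,\omega s$. Moreover, $\cT(A+W)\in\cN$ with probability at least $1-232\,s/\omega$.
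\end{theorem}

\begin{proof}
We use the notation and the splitting $W=W'+W''$ from Section~\ref{s_rand}. Note that
\begin{equation}\label{e_s}
s_\alpha^2+s_\beta^2\le\epsilon s^2,\qquad\sum_{i,j}v_{ij}\,\alpha_i\beta_j\le\epsilon^4s^2.
\end{equation}
If $\nu=0$, the first claim follows from (\ref{e_corr}) and Theorem~\ref{t_rand}. If $s=0$, then $W=0$. So assume $\nu,s>0$. By symmetry it suffices to prove the bound $58\,\epsilon\omega s$ for $W'$.

\smallskip\noindent\emph{0. Set up.}
Define the \emph{light} rows and columns by
$$\mathcal I\equiv\Big\{i:\ \|e_i^TN\|_2^2\le\frac{\sigma^2\alpha_i}{\epsilon},\ \rho_i\le\frac{\sigma s}{\omega}\Big\},\qquad
\mathcal J\equiv\Big\{j:\ \|Ne_j\|_2^2\le\frac{\sigma^2\beta_j}{\epsilon},\ \gamma_j\le\frac{\sigma s}{\omega}\Big\}.$$
Let $D_{\mathcal I}$ and $D_{\mathcal J}$ be the associated coordinate projectors. Summing the violated inequalities gives
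\begin{equation}\label{e_heavy}
\sigma^2\sum_{i\notin\mathcal I}\alpha_i\le\epsilon\nu^2+\frac{\omega^2s_\alpha^2}{s^2}\le2t^2,\qquad\sigma^2\sum_{j\notin\mathcal J}\beta_j\le2t^2.
\end{equation}
The fixed matrices $G\equiv D_{\mathcal I}A_0/\sigma$ and $H\equiv GA_0^T/\sigma$ satisfy
\begin{equation}\label{e_rows}
\|e_i^TH\|_2^2\le\|e_i^TG\|_2^2\le2\alpha_i/\epsilon,\qquad1\le i\le m.
\end{equation}
For $X\in\cN$, the equality in (\ref{e_split}) and $XP_V^\perp=\Pi N+\Pi^{1/2}CP_V^\perp$ give
\begin{align*}
\ip{W'}{X-M}={}&\ip{W'P_V}{X-M}+\ip{W'}{\Pi^{1/2}(CP_V^\perp+\Pi^{1/2}ND_{\mathcal J}^\perp)}\\
&+\ip{W'}{H\Pi ND_{\mathcal J}}+\ip{W'}{(I-H)\Pi ND_{\mathcal J}}.
\end{align*}
We bound each summand by a random variable that does not depend on $X$. The labels (a)--(d) refer to Lemma~\ref{l_near}.

\smallskip\noindent\emph{1. First summand.}
Row $i$ of $\Pi-P_U$ has norm at most $2\sqrt{\alpha_i}$, so (b) and (\ref{e_heavy}) imply $\|D_{\mathcal I}^\perp(X-M)\|_F\le5t$. The transposed version of (b) implies $\|D_{\mathcal I}(X-M)-\sigma G(Q-P_V)\|_F\le2t$. With (c), the first summand is at most
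$$2\omega\,\|G^TW'P_V\|_F+7t\,\|W'P_V\|_F.$$
By (\ref{e_mom}), (\ref{e_s}) and (\ref{e_rows}), this has expectation at most $10\,\epsilon\omega s$.

\smallskip\noindent\emph{2. Second summand.}
From (d) and (\ref{e_heavy}) follows $\|\Pi^{1/2}ND_{\mathcal J}^\perp\|_F\le5t$. Thus the summand is at most $6t\,\|W'\|_\alpha^*$. By Theorem~\ref{t_rand}, this has expectation at most $23\,\epsilon\omega s$.

\smallskip\noindent\emph{3. Third summand.}
Since $N=P_U^\perp N$, the summand equals $\ip{H^TW'D_{\mathcal J}N^T}{\Pi P_U^\perp}$. By (c) it is at most
$(\sqrt2\,\omega/\sigma)\,\|H^TW'D_{\mathcal J}N^T\|_F$.
By (\ref{e_mom}), (\ref{e_s}), (\ref{e_rows}) and the definition of $\mathcal J$, this has expectation at most $2\,\epsilon\omega s$.

\smallskip\noindent\emph{4. Fourth summand.}
Let $f_i$ be the norm of row $i$ of $(I-H)\Pi^{1/2}$. Since $I-H=D_{\mathcal I}^\perp+D_{\mathcal I}\Gamma_U/\sigma^2$, the bounds (a), (\ref{e_heavy}) and (\ref{e_rows}) give
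$$\sum_if_i^2\le3t^2/\sigma^2,\qquad f_i\le L_i\equiv3\sqrt{\alpha_i/\epsilon}.$$
Let $w_i^T$ be the rows of $W'$. The vectors $u_i\equiv ND_{\mathcal J}w_i$ are independent, and
$\sum_iL_i^2\,\E\|u_i\|_2^2\le9\sigma^2\epsilon^2s^2$ by (\ref{e_s}). Set $x\equiv P_U^\perp\Pi^{1/2}g$ for a standard Gaussian vector $g$. The summand is at most
\begin{equation}\label{e_fourth}
\sum_if_i\,\|\Pi^{1/2}u_i\|_2=\sqrt{\pi/2}\;\E_g\sum_if_i\,|u_i^Tx|.
\end{equation}
With $\lambda\equiv\sigma^2s/\omega$ define
$$\phi_i(\tau)\equiv\max_{0\le f\le L_i}\big(f|\tau|-\lambda f^2\big).$$
This function is $L_i$-Lipschitz, and $\phi_i(\tau)\le\tau^2/(4\lambda)$. By Lemma~\ref{l_con}, the random variable
$$\Delta\equiv\sup_{y\in\R^m}\Big\{\sum_i\big(\phi_i(u_i^Ty)-\E\,\phi_i(u_i^Ty)\big)-\epsilon\lambda\|y\|_2^2\Big\}$$
has $\E\Delta\le9\,\epsilon\omega s$.

Let $D\equiv D_{\mathcal J}\diag(\gamma_1,\dots,\gamma_n)$. For fixed $y$ we have $\sum_i\E(u_i^Ty)^2\le\|DN^Ty\|_2^2$. Therefore, for every value of $x$,
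$$\sum_if_i|u_i^Tx|\le\lambda\sum_if_i^2+\sum_i\phi_i(u_i^Tx)
\le\lambda\sum_if_i^2+\frac{\|DN^Tx\|_2^2}{4\lambda}+\epsilon\lambda\|x\|_2^2+\Delta.$$
Now average over $g$. From (c) follows $\E_g\|x\|_2^2\le2\omega^2/\sigma^2$. From (d), (\ref{e_s}) and $\|D\|_2\le\sigma s/\omega$ follows
$$\E_g\|DN^Tx\|_2^2=\|\Pi^{1/2}ND\|_F^2\le16\,\sigma^2\epsilon s^2.$$
Hence (\ref{e_fourth}) is at most $\sqrt{\pi/2}\,\big((3+4+2)\,\epsilon\omega s+\Delta\big)$, which has expectation at most $23\,\epsilon\omega s$.

The four expectations sum to at most $58\,\epsilon\omega s$, and the first claim is proved.

\smallskip\noindent\emph{5. Localization.}
The convex function $\err(X)^2-\nu^2-2\ip{W}{X-M}$ vanishes at $M$, and is non-positive at $\cT(A+W)$ by (\ref{e_opt}). Thus it is non-positive on the segment between them. If $\cT(A+W)\notin\cN$, then this segment contains a matrix $X$ with $\err(X)^2-\nu^2=t^2$. This matrix lies in $\cN$ and has $\ip{W}{X-M}\ge\epsilon\omega^2/2$. The supremum in the first claim is non-negative because $M\in\cN$, so Markov's inequality completes the proof.
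\end{proof}

\begin{proof}[Proof of Theorem~\ref{t_3}]
Set $\omega\equiv(3\nu+2^{-b})/\delta$. By Lemma~\ref{l_digit}, (\ref{e_warm}) and Markov's inequality, $\|A-X_0\|_F\le\omega$ except with probability $2\delta$.

Set $\epsilon_0\equiv\delta^3\epsilon/18$ and $K\equiv(232/\delta)^2$, and give $\Omega_*$ the rates
$$\min\big\{1,\ K\big((\alpha_i+\beta_j)/\epsilon_0+\alpha_i\beta_j/\epsilon_0^4\big)\big\}.$$
Condition on $X_0$, and apply Theorem~\ref{t_fast} with $\epsilon_0$ in place of $\epsilon$. From (\ref{e_var}) follows $s\le\omega/\sqrt K$. Hence $\err(X)^2\le\nu^2+\epsilon_0\omega^2$, except with probability $\delta$.

The quantity $\|A-\tilde X\|_F^2-\nu^2$ is non-negative because $\rank(\tilde X)\le k$. By Lemma~\ref{l_round} and Markov's inequality, it is at most $\epsilon_0\omega^2/\delta\le\epsilon\nu^2+4^{-b}$, except with probability $\delta$. The total failure probability is at most $4\delta=1/10$.
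\end{proof}

\section{Lower bounds on the sample size}\label{s_lower}
The arguments are standard. The first follows the minimax bounds for noisy completion \cite{KLT11,NW12}, and the second is the coupon collector bound in \cite{CT10}. A bound $\Omega(nk/\epsilon)$ without the promise of incoherence appears in \cite{MW17}. Here we must also verify that $A_k$ is incoherent.

\begin{proof}[Proof of Theorem~\ref{t_4}]
Partition the columns into $k$ groups of size $n/k$, with indicator matrix $B\in\{0,1\}^{n\times k}$. Draw $S\in\{\pm1\}^{n\times k}$ uniformly, and set $M\equiv\vartheta SB^T$ for some $0<\vartheta\le1$. Given $S$, let the elements of $A$ be independent signs with mean $M$, and set $N\equiv A-M$. From the output $X$ form $\hat S\equiv\sign(XB)$. Every element in which $\hat S$ differs from $S$ contributes at least $\vartheta^2n/k$ to $\|M-X\|_F^2$.

Standard bounds for random matrices \cite[Theorems 4.4.5 and 4.6.1]{Ver18} and Hoeffding's inequality show that, with probability at least $0.99$ and for an absolute constant $c_1$,
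\begin{equation}\label{e_good}
\sigma_k(S)\ge\tfrac12\sqrt n,\qquad\|N\|_2\le c_1\sqrt n,\qquad
\max_{i,j}\big\{\|e_i^TNP_V\|_2,\ \|P_UNe_j\|_2\big\}\le c_1\sqrt{k\log n}.
\end{equation}

\noindent\emph{1. Adaptive queries.}
Set $\vartheta=12\sqrt\epsilon$, and assume (\ref{e_good}). The lower bound on $n$ implies $\sigma_k(A)\ge\vartheta n/(4\sqrt k)$ and
$\|P_V^\perp V_k\|_2\le\|N\|_2/\sigma_k(A)\le\vartheta$. Hence
$$\sigma_k(A)\,\|e_i^TU_k\|_2\le\|e_i^TAV_k\|_2\le\|e_i^TM\|_2+\|e_i^TNP_V\|_2+\vartheta\,\|e_i^TA\|_2\le3\vartheta\sqrt n.$$
Thus $\|e_i^TU_k\|_2^2\le144k/n$. The same argument applies to $V_k$, so $A_k$ is $144$-incoherent.

If the algorithm succeeds, then $\|A-A_k\|_F\le\|N\|_F\le2n$ and $\rank(M-X)\le2k$ give
$$15\epsilon n^2\ge\|A-X\|_F^2-\|N\|_F^2=\|M-X\|_F^2+2\ip{N}{M-X}\ge\tfrac12\|M-X\|_F^2-4k\|N\|_2^2.$$
Therefore $\|M-X\|_F^2\le36\epsilon n^2$, and $\hat S$ has at most $nk/4$ wrong elements. This happens with probability more than $1/2$, whereas a guess independent of $S$ achieves it with probability at most $e^{-nk/8}$. By Fano's inequality, the elements read carry information at least $nk/16-\log2$ about $S$.

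Given $S$ and the past, a newly read element has entropy at least $\log2-\vartheta^2$, so it carries information at most $\vartheta^2=144\epsilon$. Hence $\Omega(nk/\epsilon)$ elements are read.

\smallskip\noindent\emph{2. Uniform samples.}
Set $\vartheta=1$, so that $A=M$. Under (\ref{e_good}) this matrix is $4$-incoherent, and success implies $\|M-X\|_F\le1$ and $\hat S=S$. If $p<k\log n/(4n)$, then each of the $nk$ pairs of a row and a group is missed, independently, with probability $(1-p)^{n/k}\ge n^{-1/2}$. With probability at least $0.99$ some pair is missed, and its sign is independent of the sample. So $\hat S=S$ has probability at most $0.51$, a contradiction.
\end{proof}

\appendix
\section{Symmetrization and Contraction}\label{s_app}
We recall the symmetrization and contraction inequalities \cite[Chapters 4 and 6]{LT91}, and include the proof because we need a version with a penalty term.

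\begin{lemma}\label{l_con}
Let $u_i$ be finitely many independent random vectors, let $\phi_i:\R\to\R$ be $L_i$-Lipschitz, and let $\Lambda^2\equiv\sum_iL_i^2\,\E\|u_i\|_2^2<\infty$. Set $Z(y)\equiv\sum_i\big(\phi_i(u_i^Ty)-\E\,\phi_i(u_i^Ty)\big)$. Then, for every $\lambda>0$,
$$\E\sup_{\|y\|_2\le1}Z(y)\le2\Lambda,\qquad\E\sup_y\big\{Z(y)-\lambda\|y\|_2^2\big\}\le\Lambda^2/\lambda.$$
\end{lemma}

\begin{proof}
Let $\psi=0$ with $y$ in the unit ball, or $\psi(y)=\lambda\|y\|_2^2$ with $y$ unrestricted. Introduce independent copies $u_i'$ of $u_i$ and independent random signs $\eta_i$. Jensen's inequality and symmetry give
\begin{align*}
\E\sup_y\{Z(y)-\psi(y)\}&\le\E\sup_y\Big\{\sum_i\eta_i\big(\phi_i(u_i^Ty)-\phi_i(u_i'^{\,T}y)\big)-\psi(y)\Big\}\\
&\le\E\sup_y\Big\{2\sum_i\eta_i\,\phi_i(u_i^Ty)-\psi(y)\Big\}.
\end{align*}
For any function $F$ that does not depend on $\eta_i$,
\begin{align*}
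\E_{\eta_i}\sup_y\big\{F(y)+2\eta_i\phi_i(u_i^Ty)\big\}
&\le\tfrac12\sup_{y,y'}\big\{F(y)+F(y')+2L_i\,|u_i^T(y-y')|\big\}\\
&=\E_{\eta_i}\sup_y\big\{F(y)+2\eta_iL_i\,u_i^Ty\big\}.
\end{align*}
Applying this for each $i$ in turn yields the bound $\E\sup_y\{2v^Ty-\psi(y)\}$, where $v\equiv\sum_i\eta_iL_iu_i$ and $\E\|v\|_2^2=\Lambda^2$. The supremum equals $2\|v\|_2$ in the first case and $\|v\|_2^2/\lambda$ in the second.
\end{proof}

\end{document}
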